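# A NECESSARY AND SUFFICIENT CONDITION ON THE RESIDUALS OF THE KRASNOSELSKII-TYPE INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Kheawborisut and Khuangsatung for finding a common solution of a fixed point problem and finitely many inverse strongly monotone variational inequalities in a Hilbert space. Their theorem requires absolutely summable residuals $r_n$ and relaxation parameters $\beta_n$ bounded away from $0$ and $1$. Assuming $\sup\beta_n<1$ and suitable conditions on the inertia and the remaining coefficients, we prove weak convergence whenever $\sum\beta_n=\infty$ and the partial sums of $\sum r_n$ converge weakly and have finite weighted total variation denoising energy. The fixed point mapping $T$ may be quasi-nonexpansive, with $I-T$ demiclosed at zero. For this class of mappings, in dimension at least two, the condition is also necessary for convergence on all problems. In particular, mutually orthogonal residuals of size $n^{-a}$ are admissible for $a>3/4$, and this fails at $a=3/4$ even for nonexpansive mappings.

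*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K15.

*Keywords:* Subgradient extragradient algorithm, Krasnoselskii–Mann iteration, nonsummable errors, total variation.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $F(T)$ for the fixed point set of $T:H\to H$. For $A:H\to H$, we write $VI(C,A)$ for the set of all $x\in C$ satisfying the variational inequality
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Korpelevich's extragradient method [12] solves (1.1) for monotone Lipschitz operators with two projections onto $C$ per iteration. Censor, Gibali and Reich [6] replaced the second one by a projection onto a half-space. Thong and Hieu [18] added a linesearch, a quasi-nonexpansive mapping, and inertia in the sense of Alvarez and Attouch [1].

For a nonexpansive mapping $T$, Kanzow and Shehu [10] studied the inexact iteration
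$$x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n, \tag{1.2}$$
in which the residual $r_n$ represents the error made at step $n$. In 2024, Kheawborisut and Khuangsatung [11] combined (1.2) with the method of [18] to find a point of
$$\Gamma=\bigcap_{i=1}^N VI(C,A_i)\cap F(T),$$
where the $A_i$ are inverse strongly monotone. Their method is Algorithm 1 below. Their main result [11, Theorem 3.3] asserts that $x_n$ converges weakly to $z=\lim P_\Gamma x_n$ if $T$ is nonexpansive and
$$0<c\le\beta_n\le d<1,\quad \theta_n\|x_n-x_{n-1}\|\to0,\quad \sum(1-\alpha_n-\beta_n)<\infty,\quad \sum\|r_n\|<\infty. \tag{1.3}$$
Here $\theta_n$ is the inertial parameter. The second condition has to be read as $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. This is what the proof uses, and the printed version is insufficient (Example 5.1).

Absolute summability of the errors is the standard hypothesis for weak convergence; see [8, 10], and [9] for inertial schemes. The alternatives known to us involve other restrictions. Relative error criteria tie the error to the current step [16]. Small nonsummable errors yield approximate solutions [19]. Stochastic approximation exploits cancellation, but relies on a probabilistic structure or on compactness and stability assumptions [4, 5, 13].

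**Question.** Exactly which sequences of residuals preserve the weak convergence of the algorithm on every problem?

We answer this question for quasi-nonexpansive $T$ with $I-T$ demiclosed at zero, when $0<\beta_n\le d<1$ and $\dim H\ge2$. Put $R_n=\sum_{k<n}r_k$ and
$$\mathcal K(r)=\inf_{\{V_n\}\subset H}\Big\{\sum_{n=1}^\infty\|V_{n+1}-V_n\|+\sum_{n=1}^\infty\beta_n\|R_n-V_n\|^2\Big\}. \tag{1.4}$$
This is a weighted form of the denoising energy of Rudin, Osher and Fatemi [15], applied to the accumulated error. The condition is
$$\sum_{n=1}^\infty\beta_n=\infty,\qquad \sum_{n=1}^\infty r_n\ \text{converges weakly},\qquad \mathcal K(r)<\infty. \tag{R}$$
Theorem 3.4 shows that (R) is sufficient under conditions (C1) and (C2) below, which allow both summable and constant inertia. Theorem 3.5 shows that whenever (R) fails, the algorithm fails on some problem, even without inertia.

When $\beta_n$ is bounded away from zero, as in (1.3), condition (R) says that
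$$r_n=b_n+s_{n+1}-s_n,\qquad \sum\|b_n\|<\infty,\qquad\sum\|s_n\|^2<\infty. \tag{1.5}$$
The corrected theorem of [11] is contained in the case $s_n=0$. For the smaller class of nonexpansive mappings we do not claim that (R) is necessary for each individual sequence. We do show that the decay thresholds it gives for tail sums and for orthogonal residuals are optimal in that class too.

Three ingredients come from earlier work. Absorbing a telescoping error into an auxiliary sequence is familiar from stochastic approximation [4] and error feedback [17]. Our bound on constant inertia is the one known for exact iterations [2, 14]. The necessity proof uses the dual variable of total variation denoising [7]. To our knowledge, the criterion (R), its necessity and the resulting thresholds are new.

Section 2 collects the lemmas we need. Section 3 proves sufficiency and necessity. Section 4 treats uncorrelated residuals and evaluations of fixed precision, and Section 5 gives the examples.

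## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. The metric projection $P_C$ is nonexpansive, and for $x\in H$ and $y\in C$,
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad \|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2. \tag{2.1}$$

**Definition 2.1.** Let $A,T:H\to H$.

(i) $A$ is *$\xi$-inverse strongly monotone*, where $\xi>0$, if $\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2$ for all $x,y$.

(ii) $T$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$.

(iii) $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

An operator as in (i) is monotone and $1/\xi$-Lipschitz. A nonexpansive mapping with a fixed point satisfies (ii) and (iii). The fixed point set of a quasi-nonexpansive mapping is closed and convex.

**Lemma 2.2.** (See [3].)

(i) *If $A$ is monotone and continuous, then $q\in C$ belongs to $VI(C,A)$ if and only if $\langle Ax,x-q\rangle\ge0$ for all $x\in C$. In particular, $VI(C,A)$ is closed and convex.*

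(ii) *If nonnegative sequences satisfy $E_{n+1}\le E_n-c_n+\varepsilon_n$ and $\sum\varepsilon_n<\infty$, then $E_n$ converges and $\sum c_n<\infty$.*

(iii) *Let $\emptyset\ne\Gamma\subset H$. If $\|v_n-p\|$ converges for every $p\in\Gamma$ and all weak sequential cluster points of $\{v_n\}$ lie in $\Gamma$, then $v_n$ converges weakly to a point of $\Gamma$.*

In the next two lemmas, $\beta_n\in(0,1)$.

**Lemma 2.3.** *Suppose that $\sum\beta_n=\infty$. Then* (R) *holds if and only if*
$$r_n=b_n+s_{n+1}-s_n,\quad\sum\|b_n\|<\infty,\quad\sum\beta_n\|s_n\|^2<\infty,\quad s_n\rightharpoonup0 \tag{2.2}$$
*for some $\{b_n\}$ and $\{s_n\}$. In that case $\sum r_n$ converges in norm if and only if $s_n\to0$. If $\inf\beta_n>0$, then* (R) *is equivalent to* (1.5) *and implies that $\sum r_n$ converges in norm.*

*Proof.* The substitution $s_n=R_n-V_n$, $b_n=V_{n+1}-V_n$ identifies the sequences of finite energy in (1.4) with the decompositions having the first three properties in (2.2). Every such $V_n$ converges in norm. Hence $R_n$ converges weakly, or strongly, exactly when $s_n$ does. Since $\liminf\|s_n\|=0$, the limit of $s_n$ can only be zero. If $\inf\beta_n>0$, the third property means that $\sum\|s_n\|^2<\infty$, which forces $s_n\to0$. □

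For a finite integer interval $J=[j,k]$ and vectors $Y_j,\dots,Y_k$, put
$$K_J(Y)=\inf_V\Big\{\sum_{n=j}^{k-1}\|V_{n+1}-V_n\|+\sum_{n=j}^k\beta_n\|Y_n-V_n\|^2\Big\}.$$

**Lemma 2.4.** *Let $\|Y_n\|\le M$ on $J$ and let $K=K_J(Y)$.*

(i) *The infimum is attained with every $V_n$ in the convex hull of $Y_j,\dots,Y_k$.*

(ii) *There are $\zeta_j,\dots,\zeta_{k+1}$ in the span of $Y_j,\dots,Y_k$ such that $\zeta_j=\zeta_{k+1}=0$, $\|\zeta_n\|\le\frac12$, $\|\zeta_{n+1}-\zeta_n\|\le2M\beta_n$, and*
$$\sum_{n\in J}\frac{\|\zeta_{n+1}-\zeta_n\|^2}{\beta_n}\le K,\qquad
\sum_{n\in J}\Big(2\langle\zeta_{n+1}-\zeta_n,Y_n\rangle+\frac{\|\zeta_{n+1}-\zeta_n\|^2}{\beta_n}\Big)=-K.$$

(iii) *If $j<m\le k+1$ and $f_j,\dots,f_m\in H$ with $f_j=0$, then*
$$\Big|\sum_{n=j}^{m-1}\langle f_{n+1}-f_n,Y_n\rangle\Big|\le(M+K)\max_{j\le n\le m}\|f_n\|+\Big(K\sum_{n=j}^{m-1}\frac{\|f_{n+1}-f_n\|^2}{\beta_n}\Big)^{1/2}.$$

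*Proof.* (i) Projecting every $V_n$ onto this compact convex hull increases neither sum.

Fix such a minimizer $V$, and let $K_1$ and $K_2$ be the values of the two sums, so that $K=K_1+K_2$.

(ii) Apply the optimality condition in the finite-dimensional span of the $Y_n$. It gives subgradients $2\zeta_{n+1}$ of the norm at $V_{n+1}-V_n$, for $j\le n<k$, such that, with $\zeta_j=\zeta_{k+1}=0$,
$$\zeta_{n+1}-\zeta_n=\beta_n(V_n-Y_n),\quad n\in J.$$
The norm bounds follow, and $\sum_J\|\zeta_{n+1}-\zeta_n\|^2/\beta_n=K_2$. Summation by parts gives
$$2\sum_J\langle\zeta_{n+1}-\zeta_n,V_n\rangle=-\sum_{n=j}^{k-1}\langle2\zeta_{n+1},V_{n+1}-V_n\rangle=-K_1.$$
Therefore $2\sum_J\langle\zeta_{n+1}-\zeta_n,Y_n\rangle=-K_1-2K_2$, which proves the identity.

(iii) Write $Y_n=V_n+(Y_n-V_n)$. Use summation by parts for the first term and the Cauchy–Schwarz inequality for the second. □

## 3. Main result

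Let $A_i:H\to H$ be $\xi_i$-inverse strongly monotone for $i=1,\dots,N$. Let $T:H\to H$ be quasi-nonexpansive with $I-T$ demiclosed at zero, and assume that $\Gamma\ne\emptyset$. These are our *standing assumptions*. The set $\Gamma$ is closed and convex.

We consider the following conditions on the parameters.

**(C1)** $0<\beta_n\le d<1$, $\ 0\le\alpha_n\le1-\beta_n$, and $\sum(1-\alpha_n-\beta_n)<\infty$.

**(C2)** There is $\theta\in[0,1)$ such that
$$d(1-\theta+2\theta^2)<(1-\theta)^2,\qquad\sum|\theta_n-\theta|\,\|x_n-x_{n-1}\|<\infty.$$
If $\theta>0$, we also require $\sup_{m\ge n}\beta_m/\beta_n<\infty$.

For $\theta=0$, (C2) is the summable inertia condition. For constant inertia $\theta_n\equiv\theta$, it does not involve the iterates. Its last requirement holds if $\beta_n$ is nonincreasing or bounded away from zero.

**Algorithm 1** ([11]).

**Initialization:** Choose $x_0,x_1\in H$, $\gamma>0$, $l,\mu\in(0,1)$, and weights $a_i>0$ with $\sum_{i=1}^Na_i=1$. Put $G=\sum_{i=1}^Na_iA_i$.

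**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\tau_nGw_n)$. Here $\tau_n$ is the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(w_n-\tau Gw_n)$ satisfies
$$\tau\sum_{i=1}^Na_i\|A_iw_n-A_iy\|\le\mu\|w_n-y\|. \tag{3.1}$$

**Step 2:** Put $z_n=P_{Q_n}(w_n-\tau_nGy_n)$, where
$$Q_n=\{z\in H:\langle w_n-\tau_nGw_n-y_n,z-y_n\rangle\le0\}.$$

**Step 3:** Put $x_{n+1}=\alpha_nw_n+\beta_nTz_n+r_n$, and repeat with $n+1$ in place of $n$.

We abbreviate
$$g_n=w_n-Tz_n,\qquad\pi_n=\|w_n-y_n\|^2+\|y_n-z_n\|^2.$$
The next three lemmas are essentially known [6, 11, 18]. We include their short proofs.

**Lemma 3.1.** *The linesearch terminates, and $\min\{\gamma,\mu l\xi\}\le\tau_n\le\gamma$, where $\xi=\min_i\xi_i$.*

*Proof.* Each $A_i$ is $1/\xi$-Lipschitz, so every $\tau\le\mu\xi$ satisfies (3.1). □

**Lemma 3.2.** *For every $p\in\Gamma$,*
$$2\langle g_n,w_n-p\rangle\ge\|g_n\|^2+(1-\mu)\pi_n. \tag{3.2}$$

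*Proof.* We have $p\in C\subset Q_n$ and $\langle Gy_n,y_n-p\rangle\ge\langle Gp,y_n-p\rangle\ge0$. By (2.1),
$$\begin{aligned}\|z_n-p\|^2&\le\|w_n-p\|^2-\|w_n-z_n\|^2-2\tau_n\langle Gy_n,z_n-y_n\rangle\\&=\|w_n-p\|^2-\pi_n+2\langle w_n-\tau_nGy_n-y_n,z_n-y_n\rangle.\end{aligned}$$
Since $z_n\in Q_n$, the last term is at most $2\tau_n\langle Gw_n-Gy_n,z_n-y_n\rangle$, which is at most $\mu\pi_n$ by (3.1). Thus
$$\|w_n-g_n-p\|^2\le\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu)\pi_n.$$
Expanding the left side gives (3.2). □

**Lemma 3.3.** *If $w_n\rightharpoonup q$, $g_n\to0$ and $\pi_n\to0$ along a subsequence, then $q\in\Gamma$.*

*Proof.* Along this subsequence, $y_n\rightharpoonup q$, $z_n\rightharpoonup q$ and $z_n-Tz_n\to0$. Hence $q\in C\cap F(T)$. For $x\in C$, monotonicity and (2.1) give
$$\langle Gx,x-y_n\rangle\ge\langle Gy_n-Gw_n,x-y_n\rangle+\tau_n^{-1}\langle w_n-y_n,x-y_n\rangle.$$
The right side tends to zero by Lemma 3.1, so $q\in VI(C,G)$ by Lemma 2.2(i). For $p\in\Gamma$ it follows that
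$$0\ge\langle Gq,q-p\rangle\ge\sum_{i=1}^Na_i\big(\xi_i\|A_iq-A_ip\|^2+\langle A_ip,q-p\rangle\big).$$
All terms on the right are nonnegative, so they vanish. Consequently $\langle A_iq,x-q\rangle=\langle A_ip,x-p\rangle\ge0$ for all $x\in C$ and all $i$. □

**Theorem 3.4.** *Under the standing assumptions, let $\{x_n\}$ be generated by Algorithm 1, and suppose that* (C1), (C2) *and* (R) *hold. Then $x_n$ converges weakly to some $z\in\Gamma$, and*
$$\sum\beta_n(\|g_n\|^2+\pi_n)<\infty. \tag{3.3}$$
*If $\sum r_n$ converges in norm, which is automatic when $\inf\beta_n>0$, then also $P_\Gamma x_n\to z$.*

The hypotheses concern only the sequences that occur in the run, so $r_n$ may depend on the iterates.

*Proof.* **First, we remove the nonsummable part of the residuals.** Take $b_n,s_n$ as in (2.2), and put $t=1/(1-\theta)$. Define
$$S_0=0,\quad S_n=\theta S_{n-1}+s_n,\quad \iota_n=(\theta_n-\theta)(x_n-x_{n-1}),\quad \sigma_n=\theta S_n+s_n+\iota_n.$$
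Since $S_n=\sum_{k\le n}\theta^{n-k}s_k$, we have $S_n\rightharpoonup0$, and $S_n\to0$ if $s_n\to0$. Moreover, $\|S_n\|^2\le t\sum_{k\le n}\theta^{n-k}\|s_k\|^2$. When $\theta>0$, this gives
$$\sum_n\beta_n\|S_n\|^2\le t^2\Big(\sup_{m\ge k}\frac{\beta_m}{\beta_k}\Big)\sum_k\beta_k\|s_k\|^2<\infty.$$
Also $\sum\|\iota_n\|<\infty$. Thus, for every $\theta$ allowed by (C2),
$$\sup\|\sigma_n\|<\infty,\qquad\sum\beta_n\|\sigma_n\|^2<\infty. \tag{3.4}$$

Put
$$u_n=x_n-S_n,\quad\Delta_n=u_n-u_{n-1},\quad v_n=u_n+t\theta\Delta_n,\quad f_n=b_n+\iota_n-(1-\alpha_n-\beta_n)w_n.$$
Then $w_n=u_n+\theta\Delta_n+\sigma_n$. Step 3 and the identity $1+t\theta=t$ give
$$\Delta_{n+1}=\theta\Delta_n-\beta_ng_n+f_n,\qquad v_{n+1}=v_n-t\beta_ng_n+tf_n, \tag{3.5}$$
$$w_n=v_n-t\theta^2\Delta_n+\sigma_n. \tag{3.6}$$

**Next, we prove an energy inequality.** For $p\in\Gamma$, define
$$\begin{aligned}E_n(p)&=\|v_n-p\|^2+t^2\theta^2\|\Delta_n\|^2,\\ \widetilde E_n(p)&=\|v_n-t\beta_ng_n-p\|^2+t^2\theta^2\|\theta\Delta_n-\beta_ng_n\|^2.\end{aligned}$$
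By (3.2) and (3.6),
$$\begin{aligned}\|v_n-t\beta_ng_n-p\|^2\le{}&\|v_n-p\|^2-t\beta_n\big(\|g_n\|^2+(1-\mu)\pi_n\big)+t^2\beta_n^2\|g_n\|^2\\&+2t^2\theta^2\beta_n\|g_n\|\|\Delta_n\|+2t\beta_n\|g_n\|\|\sigma_n\|.\end{aligned}$$
By (C2), the number $\kappa=1-d(t+2t^2\theta^2)$ is positive. Young's inequality and convexity give
$$\begin{aligned}2\beta_n\|g_n\|\|\Delta_n\|&\le(1-\theta)\|\Delta_n\|^2+t\beta_n^2\|g_n\|^2,\\
\|\theta\Delta_n-\beta_ng_n\|^2&\le\theta\|\Delta_n\|^2+t\beta_n^2\|g_n\|^2,\\
2\|g_n\|\|\sigma_n\|&\le\tfrac\kappa2\|g_n\|^2+\tfrac2\kappa\|\sigma_n\|^2.\end{aligned}$$
Combining these estimates, we obtain
$$\widetilde E_n(p)\le E_n(p)-\nu\beta_n(\|g_n\|^2+\pi_n)+\varepsilon_n, \tag{3.7}$$
where $\nu=\min\{\kappa/2,1-\mu\}$ and $\varepsilon_n=2t\kappa^{-1}\beta_n\|\sigma_n\|^2$. The sequence $\varepsilon_n$ is summable by (3.4). By (3.5) and the triangle inequality in $\mathbb R\times H\times H$,
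$$\sqrt{1+E_{n+1}(p)}\le\sqrt{1+\widetilde E_n(p)}+2t\|f_n\|. \tag{3.8}$$

Fix $p\in\Gamma$. By (3.6), $\|w_n\|\le\|p\|+2\sqrt{E_n(p)}+\|\sigma_n\|$. Hence $2t\|f_n\|\le c_n\sqrt{1+E_n(p)}$ for a summable sequence $c_n$. Now (3.7) and (3.8) give
$$\sqrt{1+E_{n+1}(p)}\le(1+\varepsilon_n+c_n)\sqrt{1+E_n(p)}.$$
Thus $E_n(p)$, $v_n$ and $w_n$ are bounded, and $\sum\|f_n\|<\infty$.

Squaring (3.8), we find that for each bounded set $B\subset\Gamma$ there is a summable sequence $\varepsilon'_n\ge0$ with
$$E_{n+1}(p)\le E_n(p)-\nu\beta_n(\|g_n\|^2+\pi_n)+\varepsilon_n',\quad\forall p\in B. \tag{3.9}$$
By Lemma 2.2(ii), $E_n(p)$ converges for every $p\in\Gamma$, and (3.3) holds. The sequences $\beta_ng_n$ and $f_n$ are square summable, so $\sum\|\Delta_n\|^2<\infty$ by (3.5). Therefore $\|v_n-p\|$ converges for every $p\in\Gamma$. By (3.4) and (3.6), we also have
$$\sum\beta_n\chi_n<\infty,\quad\text{where }\chi_n=\|g_n\|^2+\pi_n+\|w_n-v_n\|^2.$$

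**Now we prove weak convergence.** Suppose that $v_{n_k}\rightharpoonup q$. Since $\sum\beta_n=\infty$, there is an integer interval $I_k$ beginning at $n_k$ with $1\le\sum_{I_k}\beta_n\le2$. Let $j_k$ minimize $\chi_n$ on $I_k$. Then $\chi_{j_k}\le\sum_{n\ge n_k}\beta_n\chi_n\to0$, and by (3.5),
$$\|v_{j_k}-v_{n_k}\|\le t\Big(2\sum_{n\ge n_k}\beta_n\|g_n\|^2\Big)^{1/2}+t\sum_{n\ge n_k}\|f_n\|\to0.$$
Hence $w_{j_k}\rightharpoonup q$, and $q\in\Gamma$ by Lemma 3.3. Lemma 2.2(iii) gives $v_n\rightharpoonup z\in\Gamma$, and so
$$x_n=v_n-t\theta\Delta_n+S_n\rightharpoonup z.$$

**Finally, we consider the projections.** The sequence $p_n=P_\Gamma v_n$ is bounded, and $p_n$ minimizes $E_n$ on $\Gamma$. By (3.9) with $B=\{p_n:n\ge1\}$, the sequence $E_n(p_n)$ converges. For $m>n$, (2.1) and (3.9) give
$$\|p_m-p_n\|^2\le E_m(p_n)-E_m(p_m)\le E_n(p_n)-E_m(p_m)+\sum_{k\ge n}\varepsilon'_k.$$
Thus $p_n$ converges strongly. Passing to the limit in $\langle v_n-p_n,z-p_n\rangle\le0$ shows that its limit is $z$. If $\sum r_n$ converges in norm, then $S_n\to0$. Hence $x_n-v_n\to0$ and $P_\Gamma x_n\to z$. □

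We turn to necessity. With $C=H$, $A_i=0$, $\theta_n=0$ and $\alpha_n=1-\beta_n$, Algorithm 1 becomes
$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n+r_n, \tag{3.10}$$
and $\Gamma=F(T)$. It is enough to find counterexamples of this form.

**Theorem 3.5.** *Let $\dim H\ge2$, and let $\{\beta_n\}\subset(0,1)$ and $\{r_n\}\subset H$ be any sequences for which* (R) *fails. Then there are a point $x_1$ and a quasi-nonexpansive mapping $T:H\to H$, Lipschitz on bounded sets and with $I-T$ demiclosed at zero, such that* (3.10) *does not converge weakly to a fixed point of $T$.*

*If $\{R_n\}$ is bounded and $\mathcal K(r)=\infty$, one can arrange that $F(T)=\{0\}$ and $\|x_n\|\to\infty$.*

*Proof.* If $\sum\beta_n<\infty$, take $T=0$. The difference of two orbits is $\prod_{k<n}(1-\beta_k)$ times the difference of their starting points. This product has a positive limit, so at most one orbit converges weakly to $0$. If $\sum r_n$ does not converge weakly, take $T=I$.

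It remains to treat the case $\sup\|R_n\|\le M$ and $\mathcal K(r)=\infty$. We build an orbit far from the origin whose transverse motion follows the dual variable of Lemma 2.4. This motion makes the residuals push the orbit outward.

**First, we divide time into blocks.** For each $j$, the nondecreasing sequence $K_{[j,k]}(R)$ tends to infinity with $k$. Otherwise, a diagonal subsequence of the minimizers from Lemma 2.4(i) would converge weakly in each coordinate, and weak lower semicontinuity would give $\mathcal K(r)<\infty$.

Also $K_{[j,j]}(R)=0$, and repeating the last entry of a minimizer shows that $K_{[j,k+1]}(R)\le K_{[j,k]}(R)+4M^2$. We can therefore partition the positive integers into consecutive finite intervals $J$ with
$$1\le K_J(R)\le1+4M^2.$$

Let $P_1$ be an orthogonal projection of rank one, and put $P_2=I-P_1$. Projecting and adding minimizers gives
$$K_J(P_iR)\le K_J(R)\le K_J(P_1R)+K_J(P_2R).$$
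Hence there is $P\in\{P_1,P_2\}$ such that $K_J(PR)\ge\frac12$ for infinitely many blocks. Call these blocks *active*. Since $\dim H\ge2$, there is a unit vector $e$ with $Pe=0$.

On an active block, let $\zeta_n$ be given by Lemma 2.4(ii) for $Y=PR$. On the other blocks put $\zeta_n=0$. These definitions agree at the block boundaries, and every $\zeta_n$ lies in the range of $P$. Define
$$q_n=2\langle\zeta_{n+1}-\zeta_n,\zeta_n+R_n\rangle+\frac{\|\zeta_{n+1}-\zeta_n\|^2}{\beta_n}+\eta_n,$$
where $\eta_n\in(0,2^{-n-3}\beta_n)$ will be chosen later. Note that $\sum\eta_n\le\frac18$ and
$$|q_n-\eta_n|\le(1+4M)\|\zeta_{n+1}-\zeta_n\|,$$
$$2\langle\zeta_{n+1}-\zeta_n,\zeta_n\rangle=\|\zeta_{n+1}\|^2-\|\zeta_n\|^2-\|\zeta_{n+1}-\zeta_n\|^2.$$
In what follows, $c_1,c_2,c_3$ and $\rho_*$ depend only on $M$. By the last two formulas and Lemma 2.4(ii), (iii), every block $J=[j,k]$ satisfies
$$|q_n|\le c_1\beta_n\ \ (n\in J),\qquad\sum_{n\in J}\frac{q_n^2}{\beta_n}\le c_1,\qquad\Big|\sum_{n=j}^{m-1}q_n\Big|\le c_1\ \ (j<m\le k+1). \tag{3.11}$$
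On an active block, moreover,
$$\sum_{n\in J}q_n\le-K_J(PR)+\tfrac18\le-\tfrac38. \tag{3.12}$$

**Next, we construct the orbit.** Let $\rho_*$ be sufficiently large, and put $\rho_1=\rho_*+1$. Given $\rho_n$, set $Z_n=\rho_n+\langle R_n,e\rangle$. As long as $Z_n>\sqrt{c_1}$, define
$$h_n=\beta_n\Big(\sqrt{Z_n^2-q_n/\beta_n}-Z_n\Big),\qquad\rho_{n+1}=\rho_n+h_n.$$
Then
$$2h_nZ_n+\frac{h_n^2}{\beta_n}+q_n=0,\qquad|h_n|\le\frac{|q_n|}{Z_n}. \tag{3.13}$$

Consider a block $J=[j,k]$ with $\rho:=\rho_j\ge\rho_*$, and write $\lambda_n=\rho_n-\rho$. Suppose that $j<m\le k+1$ and $|\lambda_n|\le1$ for $j\le n<m$. For these $n$ we have $Z_n\ge\rho/2>\sqrt{c_1}$. Thus $h_n$ is defined, and
$$|h_n|\le\frac{2c_1}\rho\le1,\qquad\sum_{n=j}^{m-1}\frac{h_n^2}{\beta_n}\le\frac{4c_1}{\rho^2}.$$
In particular, $\Lambda:=\max_{j\le n\le m}|\lambda_n|\le2$. Summing (3.13) gives
$$2\rho\lambda_m+\sum_{n=j}^{m-1}q_n=-\lambda_m^2-\sum_{n=j}^{m-1}\Big(\frac1{\beta_n}-1\Big)h_n^2-2\sum_{n=j}^{m-1}h_n\langle e,R_n\rangle.$$
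Apply Lemma 2.4(iii) with $f_n=\lambda_ne$ and $Y=R$ to the last sum. This yields
$$\Big|2\rho\lambda_m+\sum_{n=j}^{m-1}q_n\Big|\le c_2\Big(\Lambda+\frac1\rho\Big). \tag{3.14}$$
By (3.11), $|\lambda_m|\le c_3/\rho\le1$. By induction, the construction continues through the block, and $|\lambda_m|\le c_3/\rho$ for all $j\le m\le k+1$.

If $J$ is active, (3.12) and (3.14) now give
$$\rho_{k+1}^2-\rho_j^2\ge2\rho\lambda_{k+1}\ge\frac38-\frac{c_2(c_3+1)}\rho\ge\frac14.$$
If $J$ is not active, then $q_n=\eta_n$ on $J$, and (3.13) gives $\rho_{k+1}^2-\rho_j^2\ge-4\sum_J\eta_n$. The total loss over all inactive blocks is at most $\frac12$, so every block begins with $\rho_j\ge\rho_*$. The construction therefore never stops. Since infinitely many blocks are active, $\rho_n\to\infty$.

Put
$$x_n=\rho_ne+\zeta_n+R_n,\qquad\widehat x_n=x_n+\frac{h_ne+\zeta_{n+1}-\zeta_n}{\beta_n}.$$
Then $\|x_n\|\to\infty$. The number $h_n$ is strictly decreasing in $\eta_n$, so we can choose the $\eta_n$ successively to make the points $x_n$ distinct. By the definitions, $e\perp\zeta_n$ and (3.13),
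$$x_{n+1}=(1-\beta_n)x_n+\beta_n\widehat x_n+r_n,\qquad\|\widehat x_n\|^2-\|x_n\|^2=-\frac{\eta_n}{\beta_n}<0. \tag{3.15}$$

**Finally, we define the mapping.** Choose $0<\delta_n<\min\{1,\|x_n\|-\|\widehat x_n\|\}$ so that the closed balls with centers $x_n$ and radii $\delta_n$ are disjoint. Set
$$Tx=\sum_{n=1}^\infty\max\Big\{0,1-\frac{\|x-x_n\|}{\delta_n}\Big\}\,\widehat x_n.$$
Then $T0=0$ and $\|Tx\|<\|x\|$ for $x\ne0$. Hence $T$ is quasi-nonexpansive and $F(T)=\{0\}$.

A bounded set meets only finitely many of the balls. On such a set, $T$ is Lipschitz and has relatively compact range. So if $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$, a subsequence of $u_k$ converges strongly, and $Tu=u$. Thus $I-T$ is demiclosed at zero. Since $Tx_n=\widehat x_n$, (3.15) shows that $\{x_n\}$ is an orbit of (3.10). □

For the relaxation parameters used in [11], Lemma 2.3 and the two theorems give the following characterization.

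**Corollary 3.6.** *Let $\dim H\ge2$, $0<c\le\beta_n\le d<1$ and $\{r_n\}\subset H$. The following are equivalent.*

(a) *$r_n=b_n+s_{n+1}-s_n$ for some sequences with $\sum\|b_n\|<\infty$ and $\sum\|s_n\|^2<\infty$.*

(b) *For every problem satisfying the standing assumptions, every run of Algorithm 1 satisfying* (C1) *and* (C2) *converges weakly to a point $z\in\Gamma$.*

*In this case $P_\Gamma x_n\to z$.*

**Remark 3.7.**

(1) Taking $s_n=0$, $\theta=0$ and $T$ nonexpansive recovers [11, Theorem 3.3] with its corrected inertial condition.

(2) Taking $b_n=0$ shows that (a) holds whenever $\sum r_n$ converges and
$$\sum_{n=1}^\infty\Big\|\sum_{k\ge n}r_k\Big\|^2<\infty. \tag{3.16}$$
For a unit vector $e$, the residuals $r_n=(-1)^nn^{-a}e$ are thus admissible for $a>1/2$, whereas (1.3) requires $a>1$.

(3) For $N=1$, the proof of Theorem 3.4 needs only that $A_1$ is monotone and Lipschitz, as in [18]. The last part of the proof of Lemma 3.3 is then unnecessary.

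## 4. Application

We first consider uncorrelated residuals. No independence or martingale property is assumed, and deterministic, mutually orthogonal residuals are a special case.

**Theorem 4.1.** *Let $H$ be separable, and let $r_n$ be random vectors with*
$$\mathbb E\|r_n\|^2\le\epsilon_n^2,\qquad\mathbb E\langle r_m,r_n\rangle=0\quad(m\ne n),$$
*where $\epsilon_n>0$ is nonincreasing and $\sum\epsilon_n^{4/3}<\infty$. Then* (1.5) *holds almost surely. On this event, under the standing assumptions, every run of Algorithm 1 satisfying* (C1), (C2) *and $\sum\beta_n=\infty$ converges weakly to $z=\lim P_\Gamma x_n$.*

*Proof.* Define $n_1=1$, $\omega_k=\epsilon_{n_k}^{2/3}$, $L_k=\lceil1/\omega_k\rceil$ and $n_{k+1}=n_k+L_k$. We claim that $\sum\omega_k<\infty$. If $\omega_k\ge\omega_{k-1}/2$, then
$$\sum_{n=n_{k-1}}^{n_k-1}\epsilon_n^{4/3}\ge\frac{\omega_k^2}{\omega_{k-1}}\ge\frac{\omega_k}2,$$
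so these terms have a finite sum. The remaining terms decrease at least geometrically, because $\omega_k$ is nonincreasing. This proves the claim.

Put $V_n=R_{n_k}$ for $n_k\le n<n_{k+1}$. For large $k$ we have $L_k\le2/\omega_k$, and hence
$$\mathbb E\|R_{n_{k+1}}-R_{n_k}\|\le\epsilon_{n_k}\sqrt{L_k}\le\sqrt2\,\omega_k,\qquad
\mathbb E\sum_{n=n_k}^{n_{k+1}-1}\|R_n-V_n\|^2\le\epsilon_{n_k}^2L_k^2\le4\omega_k.$$
Thus $\sum\|V_{n+1}-V_n\|+\sum\|R_n-V_n\|^2$ has finite expectation, which proves (1.5) almost surely. Since (1.5) implies (2.2), Theorem 3.4 applies. □

Our second application concerns values of $T$ that are rounded to a fixed precision. We carry each rounding error over to the next step, as in error feedback [17].

**Algorithm 2.** Let $\mathcal Q:H\to H$ satisfy $\sup_x\|\mathcal Qx-x\|<\infty$, and put $e_1=0$. Perform Steps 1 and 2 of Algorithm 1, and replace Step 3 by
$$\bar z_n=\mathcal Q(Tz_n-e_n),\qquad e_{n+1}=\bar z_n-(Tz_n-e_n),\qquad x_{n+1}=\alpha_nw_n+\beta_n\bar z_n.$$

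**Theorem 4.2.** *Under the standing assumptions, suppose that* (C1) *and* (C2) *hold, that $\beta_n$ is nonincreasing, and that $\sum\beta_n=\infty$ and $\sum\beta_n^3<\infty$. Then the sequence generated by Algorithm 2 converges weakly to $z=\lim P_\Gamma x_n$.*

*Proof.* The sequence $e_n$ is bounded, and Algorithm 2 is Algorithm 1 with $r_n=\beta_n(e_{n+1}-e_n)$. The choice $s_n=\beta_ne_n$, $b_n=(\beta_n-\beta_{n+1})e_{n+1}$ satisfies (2.2), and $s_n\to0$. Apply Theorem 3.4. □

## 5. Examples

We first show why the inertial condition in (1.3) needs correction.

**Example 5.1.** Let $H=C=\mathbb R$, $A_i=0$, $T=I$, $\alpha_n=\beta_n=\frac12$ and $r_n=0$. Take $x_0=0$, $x_1=1$ and $\theta_n=n/(n+1)$. Then $x_n-x_{n-1}=1/n$. All conditions in (1.3) hold as printed, but $x_n\to\infty$.

The remaining examples use nonexpansive mappings. They rest on the following lemma.

**Lemma 5.2.** *Let $U$ be a linear isometry of a real Hilbert space $H_0$, and put $S=\frac14(3I+U)$ and $B=I-U$. Suppose that $r_n\to0$ and $u_{n+1}=Su_n+r_n$, and that either $\{u_n\}$ is unbounded or $\sum\|Bu_n\|^2=\infty$. Then there is a nonexpansive mapping $T$ of $H_0\oplus\mathbb R$ with $T0=0$ such that the sequence*
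$$x_1=(u_1,0),\qquad x_{n+1}=\tfrac12(x_n+Tx_n)+(r_n,0) \tag{5.1}$$
*does not converge weakly.*

*Proof.* Let $\phi:(0,\infty)\to[-1,1]$ satisfy $|\phi(\varrho)-\phi(\varrho')|\le|\log\varrho-\log\varrho'|$, and set $\phi(0)=0$. Put $c=1/100$ and $m(\varrho)=\min\{\varrho,1\}$. On $X=H_0\times[-1,1]$, define
$$T_0(u,t)=\Big(u-\tfrac12Bu,\ \ t-c\,m(\|Bu\|)^2\big(t-\phi(\|Bu\|)\big)\Big).$$

We check that $T_0$ is nonexpansive. Take $(u,t),(u',t')\in X$ with $\|Bu\|\ge\|Bu'\|$, and write $m=m(\|Bu\|)$ and $\delta=\|B(u-u')\|$. Since $U$ is an isometry, the squared distance between the first components of the images is $\|u-u'\|^2-\delta^2/4$.

The derivative of $\varrho\mapsto m(\varrho)^2(t'-\phi(\varrho))$ has modulus at most $5m(\varrho)$ almost everywhere. So the second components differ by at most $(1-cm^2)|t-t'|+5cm\delta$. By the Cauchy–Schwarz inequality, the square of this quantity is at most
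$$(1-cm^2)|t-t'|^2+25c\delta^2\le|t-t'|^2+\delta^2/4.$$
Thus $T=T_0P_X$ is nonexpansive, and $T0=0$.

With $\varrho_n=\|Bu_n\|$, the sequence (5.1) is $x_n=(u_n,t_n)\in X$, where
$$t_{n+1}=t_n-\tfrac c2\,m(\varrho_n)^2\big(t_n-\phi(\varrho_n)\big). \tag{5.2}$$
If $\{u_n\}$ is unbounded, take $\phi=0$. Assume from now on that it is bounded. We have
$$\|Su\|^2=\|u\|^2-\tfrac3{16}\|Bu\|^2. \tag{5.3}$$
Since $\|BS^ju\|$ is nonincreasing in $j$, it follows that $\|BS^j\|\le3/\sqrt j$. For each fixed $j$, we have $u_{n+j}-S^ju_n\to0$. Hence $\varrho_n\to0$.

Because $\sum\varrho_n^2=\infty$, we can choose successive disjoint finite intervals $I_1,I_2,\dots$ with the following properties:

- $\varrho_n\le1$ on $I_k$, and $\sum_{I_k}\varrho_n^2\ge400$;
- every $\varrho_n$ with $n\in I_{k+1}$ is at most $\exp(-2)$ times the least positive $\varrho_n$ with $n\in I_k$.

Let $\phi=(-1)^k$ between the least and the greatest positive values of $\varrho_n$ on $I_k$. Interpolate linearly in $\log\varrho$ between these ranges, and extend $\phi$ as a constant above the first one. This $\phi$ has the required Lipschitz property. By (5.2), immediately after $I_k$ we have $|t_n-(-1)^k|\le2\exp(-2)<\frac12$. Thus $t_n$ does not converge. □

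**Example 5.3** (The tail condition (3.16) is sharp in the plane). Let $\sigma_n$ be any sequence decreasing to zero with $\sum\sigma_n^2=\infty$. Take $H_0=\mathbb R$, $U=-I$, $u_n=(-1)^n\sigma_n/2$ and $r_n=u_{n+1}-u_n/2$. Then
$$\Big|\sum_{k\ge n}r_k\Big|=\Big|-u_n+\frac12\sum_{k\ge n}u_k\Big|\le\sigma_n,\qquad\sum|Bu_n|^2=\infty.$$
By Lemma 5.2, the sequence (5.1) diverges for some nonexpansive mapping of $\mathbb R^2$.

**Example 5.4** (The exponent $4/3$ in Theorem 4.1 is sharp). Let $H_0=\ell^2(\mathbb Z)$ with standard basis $\{e_j\}$. Take $Ue_j=e_{j+4}$, $u_1=0$ and $r_n=n^{-3/4}e_n$. The matrix entries of all powers of $S$ are nonnegative. By Stirling's formula, there is $c'>0$ such that
$$\langle S^{4i}e_k,e_{k+4i}\rangle=\binom{4i}{i}\Big(\frac14\Big)^i\Big(\frac34\Big)^{3i}\ge\frac{c'}{\sqrt i},\quad i\ge1.$$
Since $Su_n=\sum_{k<n}k^{-3/4}S^{n-k}e_k$, there is $c''>0$ such that, for $n\ge5$,
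$$\langle Su_n,r_n\rangle\ge n^{-3/2}\sum_{1\le i<n/4}\frac{c'}{\sqrt i}\ge\frac{c''}n.$$
By (5.3),
$$\|u_{n+1}\|^2-\|u_n\|^2+\tfrac3{16}\|Bu_n\|^2\ge\frac{2c''}n.$$
So either $\{u_n\}$ is unbounded or $\sum\|Bu_n\|^2=\infty$, and Lemma 5.2 applies. Orthogonal residuals of norm $n^{-3/4}$ can therefore destroy weak convergence for a nonexpansive mapping, while Theorem 4.1 covers $n^{-a}$ for every $a>3/4$.

**Example 5.5** (The two borderline bounds together do not suffice). By Corollary 3.6, it suffices that $\|r_n\|=O(n^{-a})$ with $a>1$, or that $\|\sum_{k\ge n}r_k\|=O(n^{-b})$ with $b>1/2$. We show that convergence can fail when both bounds hold with $a=1$ and $b=1/2$.

Let $H_0$ be the complex space $\ell^2$ with basis $e_0,e_1,\dots$, regarded as a real Hilbert space. Put
$$Ue_k=\exp(\mathrm i2^{-k})e_k,\qquad\lambda_k=\frac{3+\exp(\mathrm i2^{-k})}4,\qquad\varphi_k=\frac{\lambda_k}{|\lambda_k|}.$$
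Take $u_1=0$ and $r_n=4^{-k}\varphi_k^ne_k$ for $4^k\le n<4^{k+1}$. Since $|1-\varphi_k|\ge\operatorname{Im}\lambda_k\ge2^{-k}/5$, every sum of consecutive residuals in this range has norm at most $10\cdot2^{-k}$. Hence
$$\|r_n\|\le\frac4n,\qquad\Big\|\sum_{j\ge n}r_j\Big\|\le\frac{40}{\sqrt n}.$$

By (5.3), $1>|\lambda_k|\ge1-\frac3{16}4^{-k}$, so $|\lambda_k|^j\ge\frac7{16}$ for $j\le3\cdot4^k$. The $k$th coordinate of $u_{4^{k+1}}$ therefore has modulus
$$4^{-k}\sum_{0\le j<3\cdot4^k}|\lambda_k|^j>1.$$
Afterwards this coordinate receives no residuals and tends to zero. By (5.3), it contributes at least $16/3$ to $\sum_n\|Bu_n\|^2$. This holds for every $k$, so the sum is infinite and Lemma 5.2 applies.

## 6. Conclusion

Under (C1) and (C2), the Krasnoselskii-type inertial subgradient extragradient algorithm converges weakly whenever (R) holds. This removes both the absolute summability of the residuals and the positive lower bound on the relaxation parameters. In dimension at least two, no weaker condition on these two sequences guarantees convergence for all quasi-nonexpansive $T$ with $I-T$ demiclosed at zero. For nonexpansive mappings, the thresholds obtained for tail sums and orthogonal residuals remain optimal. A description of all admissible individual sequences for that smaller class is left open.
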